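\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\avg}[1]{\langle #1 \rangle_\alpha}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Reduction Error Bounds\\
for a Fish Schooling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the two one-step error bounds that Ogura and Wakamiya (2023) obtained
for their reduced-order fish schooling model, one for arbitrary averaging weights
and one for weights given by the normalized eigenvector centrality. The bounds
apply when no fish is subject to repulsion and neither the orientation forces nor
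the weighted mean direction vanish. Their original proof rests on a two-variable
polynomial inequality, verified by cases, and on a six-term decomposition of the
error of each fish. We replace both by a single short lemma on a rescaled
normalization map, whose proof needs no coordinates, calculus, or case
distinctions. Under the same assumptions, averaging the lemma over the school
gives one inequality that contains both bounds. It also removes two of their cross
terms and halves a third.
\end{abstract}

\begin{keyword}
Fish schooling \sep model reduction \sep error bounds \sep eigenvector centrality
\end{keyword}

\end{frontmatter}

\section{Introduction}

A school of fish can travel as one body although each member reacts only to its
neighbors. Standard models~\cite{Couzin2002,Gautrais2008} explain this behavior by
repulsion, alignment, and attraction acting at successive distances. Guiding a
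school by external stimuli is an active topic in
engineering~\cite{Ogura2023,Shibayama2026}. For this purpose the standard models
are expensive, because every pair of fish may interact.

Ogura and Wakamiya~\cite{Ogura2023} lowered this cost for model predictive
control (MPC) of the model of Gautrais et al.~\cite{Gautrais2008}. Their
prediction model retains only the mass center and an averaged direction. In the
full model each fish normalizes its own desired direction, whereas the reduced
model averages first and normalizes once. The main theorem of that
paper~\cite[Theorem~4.1]{Ogura2023} bounds the resulting error. Its
companion~\cite[Theorem~4.4]{Ogura2023} shows that a leading term of the bound can
be dropped if the weights are the normalized eigenvector centrality of the
alignment network. Both theorems assume that repulsion is inactive and that the
orientation forces and the averaged direction are nonzero.

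The proof in~\cite{Ogura2023} has two laborious steps. A remainder estimate for
the normalization $\phi(x)=x/\norm{x}$ is reduced to the nonnegativity of a
polynomial in two variables, which is checked by a case distinction and a
discriminant computation. The error of each fish is then split into six vectors,
each with its own estimate. This splitting is reopened to prove the second
theorem.

In this paper we prove both theorems, under their original assumptions, without
these steps. Our contribution has three parts. First, we linearize
$y\mapsto\norm{x}\phi(x+y)$ in place of $y\mapsto\phi(x+y)$. The linear part is
then an orthogonal projection, independent of the length of~$x$, and the six-term
splitting becomes unnecessary. Second, we write the remainder exactly in terms of
the change of length $\norm{x+y}-\norm{x}$, after which the triangle inequality
gives the required constant~$2$. Third, we obtain the two theorems together from
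one inequality, which is at least as strong as each of them.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} recalls
the model. The bounds are stated and discussed in Section~\ref{sec:error}. The
complete proof is in Appendix~A.

\section{Related Work}\label{sec:lit}

Reduced models have been used in several ways to control large groups of agents.
Bongini et al.~\cite{Bongini2014} projected the Cucker--Smale system to a space of
lower dimension and bounded the resulting error in the trajectories. Ko and
Zuazua~\cite{Ko2020} combined MPC with a random batch approximation of the
interactions to guide a herd. For the reduction considered here, we know of no
error analysis other than that of Ogura and Wakamiya~\cite{Ogura2023}. We keep
their plan of linearizing the individual and the aggregated updates and comparing
the results. We also reuse two of their short calculations, namely their Lemma~A.2
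and their equation~(32). These are rederived in~\eqref{eq:Qbound}
and~\eqref{eq:mean} below.

Linearization of the normalization map is a familiar tool in other fields. In
robust statistics, where $\phi$ is called the spatial sign, remainder bounds with
unspecified constants enter the theory of the spatial
median~\cite{Oja2010,Mottonen2010}. Deng and Hu~\cite[Lemma~4.3]{Deng2023} gave
estimates of this type for the projection onto a compact submanifold. Tsikouras et
al.~\cite[Lemma~B.4]{Tsikouras2026} recently proved a quadratic bound with
constant~$14$ for perturbations of a unit vector of size at most~$1/5$. The
argument here requires the constant~$2$ for perturbations of every size, as
in~\cite[Lemma~A.1]{Ogura2023}. We also use the classical fact that the
projections onto two lines differ in norm by the sine of their
angle~\cite{Golub2013}, and we include a one-line verification of the inequality
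that we need.

\section{Fish Schooling Model}\label{sec:model}

This section recalls the part of the setting of~\cite{Gautrais2008,Ogura2023} that
enters the error bounds. The bounds concern a single time step, so we suppress the
time index.

Let $\norm{\cdot}$ be the Euclidean norm on $\mathbb R^3$, and let
$\phi(x)=x/\norm{x}$ for $x\neq0$. The value $\phi(0)$ is left undefined
in~\cite{Ogura2023}. We let it be any fixed unit vector, so that
$x=\norm{x}\phi(x)$ and $\norm{\phi(x)}=1$ for all~$x$.

\subsection{Controlled Model}

Each fish $i\in\{1,\dotsc,N\}$ has a position $x_i\in\mathbb R^3$ and a unit
direction $V_i\in\mathbb R^3$. The fish that it perceives are divided, by
increasing distance, into its repulsion neighbors~$\mathcal N_{r,i}$, orientation
neighbors~$\mathcal N_{o,i}$, and attraction neighbors~$\mathcal N_{a,i}$. Its
orientation and attraction forces are
\begin{equation*}
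O_i=\sum_{j\in\mathcal N_{o,i}}V_j,\qquad
A_i=\sum_{j\in\mathcal N_{a,i}}\phi(x_j-x_i).
\end{equation*}
Put $n_i=\abs{\mathcal N_{o,i}}$. As in~\cite{Ogura2023}, we consider
configurations in which
\begin{equation}\label{eq:assume}
\mathcal N_{r,i}=\emptyset,\quad n_i>0,\quad O_i\neq0\qquad(i=1,\dotsc,N).
\end{equation}
Fish $i$ then turns toward the desired direction
\begin{equation*}
D_i=O_i+\eta A_i+\xi_iu_i,
\end{equation*}
where $\eta>0$ is a constant, the unit vector $u_i$ is the external stimulus, and
$\xi_i\geq0$ is the sensitivity to it. With fast enough turning and no noise, the
next direction of the fish is~$\phi(D_i)$.

\subsection{Reduced-order Model}

By a \emph{weight} we mean a vector $\alpha\in\mathbb R^N$ whose entries are
nonnegative and sum to one. We write $\avg{v}=\sum_i\alpha_iv_i$. The reduced
model aggregates attraction and stimulus into
\begin{equation*}
A=\sum_{i=1}^N\frac{\alpha_i}{n_i}\eta A_i,\qquad
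u=\sum_{i=1}^N\frac{\alpha_i}{n_i}\xi_iu_i,
\end{equation*}
and it turns the mean direction $\avg V$ toward $\avg V+A+u$ without changing its
length. The \emph{reduction error} is therefore
\begin{equation*}
\epsilon_\alpha=\avg{\phi(D)}-\norm{\avg V}\,\phi\bigl(\avg V+A+u\bigr).
\end{equation*}

\section{Reduction Error Analysis}\label{sec:error}

We express the bounds in the quantities used in~\cite{Ogura2023}. Let $W$ be the
normalized adjacency matrix of the alignment network: $W_{ij}=1/n_i$ if
$j\in\mathcal N_{o,i}$, and $W_{ij}=0$ otherwise. Each row of $W$ sums to one. Set
\begin{equation*}
\pi_i=\frac{\norm{O_i}}{n_i},\quad
\tilde\pi_i=1-\pi_i,\quad
\tilde\pi_\alpha=1-\norm{\avg V},\quad
\rho_i=\frac{\norm{\eta A_i+\xi_iu_i}}{\norm{O_i}}.
\end{equation*}
The first three numbers lie in $[0,1]$ and describe local and global alignment.
The last one compares attraction and stimulus with orientation. With
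$\theta_{j\ell}$ denoting the angle between $V_j$ and~$V_\ell$, let
\begin{equation*}
Q_i=\frac12\sum_{j,\ell=1}^N
\abs{W_{ij}-\alpha_j}\,\abs{W_{i\ell}-\alpha_\ell}\,\theta_{j\ell}^2 .
\end{equation*}
This is the quantity $Q_{i,n_i\alpha}$ of~\cite{Ogura2023}. We add one further
notation,
\begin{equation*}
\mu_\alpha=\norm{\langle V\rangle_{W^\top\alpha}-\avg V},
\end{equation*}
for the displacement of the mean direction under one round of neighbor averaging.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, and let $\alpha$ be a weight with $\avg V\neq0$. Then
\begin{equation}\label{eq:main}
\norm{\epsilon_\alpha}\leq
2\frac{\norm{A+u}^2}{\norm{\avg V}}+\mu_\alpha
+\sum_{i=1}^N\alpha_i\tilde\pi_i
+\sum_{i=1}^N\alpha_i\rho_i\bigl(2\pi_i\rho_i+\sqrt{Q_i}\bigr).
\end{equation}
Moreover, $\mu_\alpha\leq\sum_i\alpha_i\sqrt{Q_i}$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~A.
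\end{proof}

\subsection{Static Weight}

In~\eqref{eq:main}, insert the bound on $\mu_\alpha$, use $\pi_i\leq1$, and add
the nonnegative quantity
$\sum_i\alpha_i\rho_i(2\tilde\pi_\alpha+4\tilde\pi_i+\sqrt{Q_i})$ to the
right-hand side. The result is the main theorem of Ogura and Wakamiya.

\begin{corollary}[{\cite[Theorem~4.1]{Ogura2023}}]\label{cor:static}
Under the assumptions of Theorem~\ref{thm:main},
\begin{multline*}
\norm{\epsilon_\alpha}\leq
2\frac{\norm{A+u}^2}{\norm{\avg V}}
+\sum_{i=1}^N\alpha_i\bigl(\tilde\pi_i+\sqrt{Q_i}\bigr)\\
+2\sum_{i=1}^N\alpha_i\rho_i
\bigl(\tilde\pi_\alpha+\rho_i+2\tilde\pi_i+\sqrt{Q_i}\bigr).
\end{multline*}
\end{corollary}

\begin{remark}
The coefficient $2$ of the terms containing $\rho_i^2$ cannot be lowered in
Theorem~\ref{thm:main} or Corollary~\ref{cor:static}. Take two fish that have a
common direction~$e$ and are orientation neighbors of each other. For $0<p<1<t$,
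let $\alpha=(p,1-p)$, $\xi_1u_1=-te$, and $\xi_2u_2=pte/(1-p)$. Then $A+u=0$ and
$\norm{\epsilon_\alpha}=2p$, while both bounds equal
$2\sum_i\alpha_i\rho_i^2=2pt^2/(1-p)$. The ratio of error to bound tends to one as
$p\to0$ and $t\to1$.
\end{remark}

\subsection{Dynamic Weight}

For a strongly connected alignment network, the normalized eigenvector centrality
is the weight satisfying $W^\top\alpha=\alpha$. Any such weight has
$\mu_\alpha=0$. Enlarging the last sum in~\eqref{eq:main} as before gives the
second theorem.

\begin{corollary}[{\cite[Theorem~4.4]{Ogura2023}}]
Under the assumptions of Theorem~\ref{thm:main}, if $W^\top\alpha=\alpha$, then
\begin{equation*}
\norm{\epsilon_\alpha}\leq
2\frac{\norm{A+u}^2}{\norm{\avg V}}
+\sum_{i=1}^N\alpha_i\tilde\pi_i
+2\sum_{i=1}^N\alpha_i\rho_i
\bigl(\tilde\pi_\alpha+\rho_i+2\tilde\pi_i+\sqrt{Q_i}\bigr).
\end{equation*}
\end{corollary}

\subsection{Discussion}

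The shorter proof and the smaller bound have the same origin. The derivative of
$\phi$ at $x$ is the projection onto $x^\perp$ divided by~$\norm x$, so it depends
on both the direction and the length of~$x$. Three of the six vectors
in~\cite[Proposition~A.3]{Ogura2023} serve only to correct lengths, and they
produce the cross terms $\rho_i\tilde\pi_i$ and $\rho_i\tilde\pi_\alpha$. We
correct the length once, before linearizing, by writing
$\phi(D_i)=\tilde\pi_i\phi(D_i)+\pi_i\phi(D_i)$. The first summand has norm
exactly~$\tilde\pi_i$, whatever the stimulus. The second has the form
$\norm{x}\phi(x+y)$, as does the reduced model, so one lemma handles both.

\section{Conclusion}

We derived both reduction error bounds of~\cite{Ogura2023}, under the original
assumptions and with smaller cross terms, from one elementary lemma and one
averaging step. Like the original bounds, ours covers a single step without
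repulsion. It does not control the error over a whole prediction horizon, a
problem raised in~\cite{Ogura2023} that we leave open.

\section*{Appendix A. Proof of Theorem~\ref{thm:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For $z\neq0$, let $P_z=I-\phi(z)\phi(z)^\top$ be the orthogonal projection
onto~$z^\perp$, and define the remainder $r_z(x,y)$ by
\begin{equation}\label{eq:r}
\norm{x}\,\phi(x+y)=x+P_zy+r_z(x,y).
\end{equation}

\begin{lemma}\label{lem}
For all $x,y,z\in\mathbb R^3$ with $x\neq0$ and $z\neq0$,
\begin{equation*}
\norm{r_z(x,y)}\leq\frac{\norm y}{\norm x}\bigl(2\norm y+\norm{x-z}\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Both sides are positively homogeneous of degree one in $(x,y,z)$, so we may assume
$\norm x=1$. Put $b=\phi(x+y)$, $e=\phi(z)$, and $s=\norm{x+y}-1$. Then
$\abs s\leq\norm y$. Rearranging $x+y=(1+s)b$, and taking its squared norm, gives
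\begin{equation*}
b-x=y-sb,\qquad s-x^\top y=\tfrac12\bigl(\norm y^2-s^2\bigr)\geq0 .
\end{equation*}
By the first identity,
\begin{equation*}
r_z(x,y)=(e^\top y)e-sb
=\bigl[(e^\top y)e-(x^\top y)x\bigr]-s(b-x)-(s-x^\top y)x .
\end{equation*}
The norms of the last two terms add up to at most
\begin{equation*}
\abs s\bigl(\norm y+\abs s\bigr)+\tfrac12\bigl(\norm y^2-s^2\bigr)
=\tfrac12\bigl(\norm y+\abs s\bigr)^2\leq2\norm y^2 .
\end{equation*}
Because $e$ and $x$ are unit vectors, exchanging their coefficients in the bracket
does not change its norm. Since $z\times e=0$, this norm is
\begin{equation*}
\norm{(e^\top y)x-(x^\top y)e}=\norm{y\times(x\times e)}
=\norm{y\times((x-z)\times e)}\leq\norm y\,\norm{x-z}.
\end{equation*}
The sum of the two estimates is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\avg V$, $o_i=O_i/n_i$, and $w_i=(\eta A_i+\xi_iu_i)/n_i$. Then
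\begin{equation*}
\phi(D_i)=\phi(o_i+w_i),\quad \norm{o_i}=\pi_i>0,\quad
\norm{w_i}=\pi_i\rho_i,\quad \avg w=A+u .
\end{equation*}
We have $o_i-m=\sum_j(W_{ij}-\alpha_j)V_j$, and the coefficients in this sum add
up to zero. Together with $\abs{\cos\theta-1}\leq\theta^2/2$, this gives
\begin{gather}
\norm{o_i-m}^2=\sum_{j,\ell}(W_{ij}-\alpha_j)(W_{i\ell}-\alpha_\ell)
(\cos\theta_{j\ell}-1)\leq Q_i,\label{eq:Qbound}\\
\mu_\alpha=\Bigl\lVert\sum_i\alpha_i(o_i-m)\Bigr\rVert
\leq\sum_i\alpha_i\sqrt{Q_i}.\label{eq:mean}
\end{gather}
Now apply~\eqref{eq:r}, with the same $z=m$, to each fish and to the reduced
model:
\begin{align*}
\phi(D_i)&=\tilde\pi_i\phi(D_i)+o_i+P_mw_i+r_m(o_i,w_i),\\
\norm m\,\phi(m+A+u)&=m+P_m\avg w+r_m(m,A+u).
\end{align*}
Average the first line with the weight $\alpha$ and subtract the second. The terms
containing $P_m$ cancel, and we are left with
\begin{equation*}
\epsilon_\alpha=-r_m(m,A+u)+\sum_i\alpha_i(o_i-m)
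+\sum_i\alpha_i\tilde\pi_i\phi(D_i)+\sum_i\alpha_i\,r_m(o_i,w_i).
\end{equation*}
By Lemma~\ref{lem}, \eqref{eq:Qbound}, \eqref{eq:mean}, and $\norm{\phi(D_i)}=1$,
the norms of these four terms are bounded, in the same order, by the four terms on
the right-hand side of~\eqref{eq:main}.
\end{proof}

\end{document}
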